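# Polynomial-time learning of non-stationary tree-augmented dynamic Bayesian networks at the optimal cost per change

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-augmented dynamic Bayesian network (tDBN) can be learnt in polynomial time when the instants at which it changes are known. For unknown instants, efficient change-point methods relearn all $n$ attributes after each change, even if a single edge has moved. We give a polynomial-time algorithm that pays only for what has changed. On every dataset of $T$ transitions, it computes a description length that exceeds the negative log-likelihood of any tDBN with $S$ local changes by at most $\mathcal O((n+S)\log(nT))$. The conditional probabilities of the competing network must be bounded away from zero. Nothing is assumed about the data, the degrees of the trees, or the number, spacing and size of the changes. The algorithm also outputs a network at every step, with a matching Kullback–Leibler guarantee under any data-generating process. The rate is optimal, and improves the guarantee of restarting by a factor of up to $n$. Exact maximization of a change-penalized decomposable score is, by contrast, NP-hard.

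## 1 INTRODUCTION

A longitudinal study records the same $n$ attributes at successive instants, producing vectors $\boldsymbol x[0],\dots,\boldsymbol x[T]$. A dynamic Bayesian network (DBN) describes how each vector arises from the preceding one. Its inter-slice edges express delayed effects, and its intra-slice edges express effects that are faster than the sampling rate.

These dependences seldom last for the whole study, and they seldom change all at once. In a regulatory network, one gene may acquire a new regulator while the others behave as before. A large system can therefore change somewhere at almost every step, although each of its parts is stable for long periods.

Without intra-slice edges, each attribute can be followed separately. With them, the choices of parents must be jointly acyclic at every instant. The question addressed here is whether an efficient learner must pay for this coupling.

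### 1.1 RELATED WORK

Monteiro, Vinga and Carvalho (2015) introduced tDBN, in which an attribute has at most one parent in its own slice and at most $p$ in the previous one. Building on Chow and Liu (1968) and Edmonds (1967), they find an optimal transition network in polynomial time. The data belonging to each network must be specified beforehand, and the treatment of unknown changes is left for future work.

Robinson and Hartemink (2010) model a non-stationary DBN by an initial network and a sequence of edge changes. Lèbre et al. (2010) give each attribute its own change points, without intra-slice edges. Both rely on Markov chain Monte Carlo with no polynomial bound on its running time. For time-varying Ising models, Le Bars et al. (2020) prove consistency under conditions on the spacing and size of the changes.

The closest exact method is that of Schwaller and Robin (2017), who sum over all segmentations and all trees in polynomial time. They draw the trees and parameters of different segments independently, and observe that dependence between segments destroys the required factorization. Similarly, the matrix-tree forecasters of Bhattacharyya et al. (2024) can be combined with the tracking reductions of György et al. (2012). Either route charges a whole network at each change. For $S$ asynchronous changes, the resulting guarantee has order $n(S+1)$, up to logarithms.

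Online learning over combinatorial polytopes treats components separately (Koolen et al., 2010), and can charge for each component that moves (Herbster and Warmuth, 2001; Buchbinder et al., 2012). Its general regret bounds grow as $\sqrt T$. Faster rates follow from additional properties, such as a Bernstein condition on the data (Koolen et al., 2016) or generalized mixability of the loss (Reid et al., 2015). For spanning trees with switching costs, Gupta et al. (2014) obtain multiplicative approximations and prove hardness.

### 1.2 OUR APPROACH

We maintain a fractional network and update it by mirror descent with a constant step. The update is that of Koolen et al. (2010), with the shifted entropy of Buchbinder et al. (2012). We add a coordinate for each pair of attributes, recording that the pair is *not* joined.

The main contribution is a proof that the likelihood of tree networks is mixable with respect to this entropy, with a constant independent of $n$. The proof rests on a stability inequality. If two trees both approximate an arbitrary distribution well, then the edges on which they disagree are weak in total, except at attributes that nearly share a function with another attribute. A second inequality bounds the number of such exceptions by the approximation error.

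The result is a cost of $\mathcal O(\log(nT))$ per local change. For example, if $T\ge n$ and one attribute changes at every step, the excess loss is $\mathcal O(\log T)$ per step. The restart guarantee is then no better than the trivial $\mathcal O(n)$. To our knowledge, no earlier polynomial-time method attains our rate, even for trees without inter-slice edges.

Section 2 fixes the model and the notation. Section 3 presents and analyses the algorithm. Section 4 proves statistical and computational lower bounds, and Section 5 concludes.

## 2 THEORETICAL BACKGROUND

Let $V=\{1,\dots,n\}$ index attributes with $r$ states each, where $n,r,T\ge2$. We add a constant attribute $X_0$ and put $V_0=V\cup\{0\}$. The initial slice is fixed, and a dataset is a sequence $D=(\boldsymbol x[1],\dots,\boldsymbol x[T])$. Logarithms are natural.

A *mechanism* for $v\in V$ consists of:

- an intra-slice parent $u\in V_0\setminus\{v\}$, where $u=0$ means that there is none;
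- a set $W\subseteq V$ of at most $p$ parents in the previous slice;
- a table of conditional probabilities for $X_v[t]$ given $X_u[t]$ and $X_W[t-1]$.

A *transition network* assigns a mechanism to each attribute so that the arcs $u\to v$ form an arborescence, that is, a spanning tree of $V_0$ directed away from $0$. A *non-stationary tDBN* is a sequence $\boldsymbol B=(B_1,\dots,B_T)$ of transition networks, and defines a law $P_{\boldsymbol B}$ on datasets. Its number of *local changes* $S(\boldsymbol B)$ counts the pairs $(v,t)$, $t\ge2$, for which the mechanism of $v$ differs between $B_{t-1}$ and $B_t$.

A network is *$\beta$-positive* if all its table entries are at least $\beta$. Throughout, $0<\beta\le 1/(2r)$ and $b=\log(1/\beta)$, so that $b\ge\max\{1,\log r\}$.

Two criteria are considered. A *description length* is a function $\Lambda$ satisfying Kraft's inequality $\sum_De^{-\Lambda(D)}\le1$. A *learner* chooses a distribution $Q_t$ for $\boldsymbol X[t]$ from the earlier slices. If the data have law $\mathbb P$, and $P_t$ is the conditional law of $\boldsymbol X[t]$ given all earlier slices, the *risk* of the learner is $\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t)$.

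Write $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This function is jointly convex and at most $\mathrm{KL}(P\|Q)$. If $Q\ge\beta$ everywhere, then (Birgé and Massart, 1998)

$$\mathrm{KL}(P\|Q)\le(2+b)\,h^2(P,Q)\le3b\,h^2(P,Q).\tag{1}$$

Now let $P$ be any distribution on one slice. We abbreviate $I(X_u;X_v\mid X_w)$ to $I(u;v\mid w)$. For a spanning tree $A$ of $V_0$, directed away from $0$, let

$$\Delta(A)=\sum_{v\in V}H(X_v\mid X_{pa(v)})-H(\boldsymbol X)=\sum_{v\in V}H(X_v)-\sum_{\{u,v\}\in A}I(u;v)-H(\boldsymbol X).\tag{2}$$

In any topological order of $A$, the chain rule gives

$$\Delta(A)=\sum_{v\in V}I(X_v;X_{<v}\mid X_{pa(v)})\ge0.\tag{3}$$

Moreover, $\Delta(A)\le\mathrm{KL}(P\|Q)$ for every Bayesian network $Q$ with graph $A$ (Chow and Liu, 1968).

The *strength* of a pair $f=\{u,v\}$ is $d_f=h^2(P_{uv},P_u\otimes P_v)$. Its *maximal correlation* $\rho(u,v)$ is the largest correlation between a function of $X_u$ and a function of $X_v$, taken to be zero if either attribute is constant. For $0<\gamma\le1$, two distinct attributes are *tied* if $\rho^2>1-\gamma$. Let $U_\gamma(P)$ be the set of attributes that are tied to some other attribute. By the characterization of $\rho$ in Rényi (1959), $u$ and $w$ are not tied if and only if

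$$\mathbb E\operatorname{Var}(\varphi(X_u)\mid X_w)\ge\gamma\operatorname{Var}\varphi(X_u)\quad\text{for all real }\varphi.\tag{4}$$

Inequality (4) also holds for $w=0$.

## 3 PROPOSED METHOD

A *candidate* $e=(u,v,W,s)$ consists of a head $v$, parents $u$ and $W$ as in a mechanism, and a starting time $s\in\{1,\dots,T\}$. We call $u$ its tail and, when $u\ne0$, say that $e$ lies *on* the pair $\{u,v\}$.

Each candidate estimates its own table. Every row has an independent uniform prior on the probability vectors with entries at least $\beta$. At time $t$, the candidate uses the posterior mean given transitions $s,\dots,t-1$, which is the prior mean if $t\le s$. Substituting $\boldsymbol x_W[t-1]$ gives a kernel $k_{t,e}(x_v\mid x_u)\ge\beta$. Put $\ell_{t,e}=\log k_{t,e}(x_v[t]\mid x_u[t])$.

For every $\beta$-positive table $\theta$ with the same parents, and every $t\ge s$,

$$\sum_{\tau=s}^t\ell_{\tau,e}\ge\sum_{\tau=s}^t\log\theta\big(x_v[\tau]\mid x_u[\tau],\boldsymbol x_W[\tau-1]\big)-r^{p+2}\log(T+1).\tag{5}$$

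This is the shrinking argument of Blum and Kalai (1999). The predictions made by one row multiply to the prior average of its likelihood. Shrink the support of the prior towards the corresponding row of $\theta$ by the factor $1/(T+1)$. The resulting set has prior mass $(T+1)^{1-r}$, and on it the likelihood is at least $(T/(T+1))^T\ge e^{-1}$ times that of $\theta$. Summing over at most $r^{p+1}$ rows gives (5).

A *selection* $A$ contains one candidate for each head, with the arcs forming an arborescence. Its vector $\chi_A$ has a coordinate for each candidate $e$, equal to $1$ if $e\in A$. It also has a coordinate for each pair $f\subseteq V$, equal to $1$ if no member of $A$ lies on $f$. All other entries are zero. The number of coordinates is $M\le2(n+1)^{p+2}T$.

Let $\mathcal P$ be the convex hull of these vectors. Every $y\in\mathcal P$ satisfies

$$\sum_{e\text{ with head }v}y_e=1,\qquad y_f+\sum_{e\text{ on }f}y_e=1.\tag{6}$$

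Two selections that differ at $m$ heads have vectors at $\ell_1$ distance at most $4m$. With $\delta=1/(MT)$, define the divergence

$$\Phi(z,y)=\sum_i\Big[(z_i+\delta)\log\frac{z_i+\delta}{y_i+\delta}-z_i+y_i\Big].$$

**Algorithm 1:** Non-stationary tDBN learning with unknown changes

*Input:* the dataset $D$, read one slice at a time; $p$, $\beta$, and a parameter $L$.

*Output:* transition networks $\hat B_1,\dots,\hat B_T$ and a number $\Lambda(D)$.

1. Let $y_1$ be the vector of the selection $\{(0,v,\emptyset,1):v\in V\}$.
2. For each $t=1,\dots,T$, perform steps 3 to 5.
3. Draw a selection $A_t$ with $\mathbb E\chi_{A_t}=y_t$. Output it, with its current tables, as $\hat B_t$.
4. Read $\boldsymbol x[t]$ and form $\ell_t$, with zeros in the pair coordinates. For $\Psi_t(y)=\langle\ell_t,y\rangle-L\Phi(y,y_t)$, find deterministically a point $y_{t+1}\in\mathcal P$ such that
$$\langle\nabla\Psi_t(y_{t+1}),z-y_{t+1}\rangle\le1/T\quad\text{for all }z\in\mathcal P.\tag{7}$$
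5. Put $\lambda_t=-\Psi_t(y_{t+1})+1/T$.
6. Return $\Lambda(D)=\sum_t\lambda_t$.

Steps 3 and 4 are implemented in Section 3.3.

### 3.1 STABILITY OF TREE APPROXIMATIONS

Analyses of the Chow–Liu algorithm show, for tree-structured data, that the mistakes of the learnt tree are harmless (Bresler and Karzand, 2020; Daskalakis and Pan, 2021; Bhattacharyya et al., 2021). The last of these also uses the chain-rule identity in Step 2 below. We need a bound on the total strength of all disputed edges, valid for any distribution and any degrees.

**Lemma 1.** *Let $P$ be any distribution and let $A,A'$ be spanning trees of $V_0$. Let $F$ be the set of pairs contained in $V\setminus U_\gamma(P)$ that are edges of $A$ but not of $A'$, directions being ignored. Then*

$$\sum_{f\in F}d_f\le\frac4\gamma\big(\Delta(A)+6\Delta(A')\big).$$

*Proof.* Write each $f\in F$ as $u\to v$, following its direction in $A$. Distinct members of $F$ have distinct heads $v$. Let $w$ be the vertex after $v$ on the path from $v$ to $u$ in $A'$. Since $f$ is not in $A'$, we have $w\notin\{u,v\}$.

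*Step 1.* We show that

$$\sum_{f\in F}I(u;v\mid w)\le3\Delta(A').\tag{8}$$

Suppose first that $u$ is not a descendant of $v$ in $A'$. Then $w$ is the parent of $v$ in $A'$. Take two depth-first preorders of $A'$ that visit the children of each vertex in opposite orders. In at least one of them, $u$ precedes $v$. Applying (3) to both orders bounds these terms by $2\Delta(A')$ in total.

Otherwise $w$ is a child of $v$, and $u$ belongs to the subtree of $w$. Let $Y_a$ be the vector of attributes in the subtree of $a$, including $a$. Then $I(u;v\mid w)\le I(X_v;Y_w\mid X_w)$. For each $a\in V_0$, summing over its children $c$,

$$H(Y_a\mid X_a)\le\sum_cH(Y_c\mid X_a)=\sum_c\big[H(X_c\mid X_a)+H(Y_c\mid X_c)-I(X_a;Y_c\mid X_c)\big].$$

On adding these inequalities, all subtree entropies cancel except $H(Y_0\mid X_0)=H(\boldsymbol X)$. Hence $\sum_{a\to c}I(X_a;Y_c\mid X_c)\le\Delta(A')$, which proves (8).

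*Step 2.* Starting from $A$, process the edges of $F$ one at a time. Deleting $f$ splits the current tree into two parts. Call $z'$ the endpoint of $f$ in the part containing $w$, call $z$ the other endpoint, and insert $\{z,w\}$. The result is a spanning tree that still contains all unprocessed edges.

The final tree has nonnegative $\Delta$, so (2) gives

$$\sum_{f\in F}\big[I(z;w)-I(z;z')\big]\le\Delta(A).$$

By the chain rule, each bracket equals $I(z;w\mid z')-I(z;z'\mid w)$. Adding (8) twice yields

$$\sum_{f\in F}\big[I(z;w\mid z')+I(z;z'\mid w)\big]\le\Delta(A)+6\Delta(A').\tag{9}$$

*Step 3.* Fix $f$, and consider the random vectors

$$\varphi=\sqrt{P(X_z=\cdot\mid X_{z'})},\qquad\varphi'=\sqrt{P(X_z=\cdot\mid X_w)}.$$

Compare each with $\sqrt{P(X_z=\cdot\mid X_{z'},X_w)}$ and use $h^2\le\mathrm{KL}$. This gives

$$\mathbb E\|\varphi-\varphi'\|^2\le2I(z;w\mid z')+2I(z;z'\mid w).$$

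Since $\varphi'$ is a function of $X_w$ and $z'\notin U_\gamma(P)$, applying (4) to each coordinate shows that the left side is at least $\gamma\,\mathbb E\|\varphi-\mathbb E\varphi\|^2$. If $\tilde\varphi$ is an independent copy of $\varphi$, convexity of $h^2$ gives

$$d_f\le\mathbb E\|\varphi-\tilde\varphi\|^2=2\,\mathbb E\|\varphi-\mathbb E\varphi\|^2.$$

Thus $d_f$ is at most $4/\gamma$ times its term in (9). □

Arbitrary data may contain ties. The next lemma shows that a positive network then fits them poorly, in proportion to the number of tied attributes.

**Lemma 2.** *For any distribution $P$ and any $\beta$-positive Bayesian network $Q$,*

$$|U_{\beta/2}(P)|\le72\,b\,\beta^{-2}\,\mathrm{KL}(P\|Q).$$

*Proof.* Order the attributes topologically for $Q$, and let $k_u$ be its kernel at $u$. Put $\kappa_u=\mathbb E\,\mathrm{KL}(P(X_u=\cdot\mid X_{<u})\|k_u)$. Then $\sum_u\kappa_u=K$, where $K=\mathrm{KL}(P\|Q)$.

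Let $u$ be tied to $w$. Take a function $\varphi$ violating (4), and rescale it to have minimum $0$ and maximum $1$. Its variance is at most $1/4$. Hence $c=\mathbb E[\varphi(X_u)\mid X_w]$ satisfies $\mathbb E(\varphi(X_u)-c)^2\le\beta/8$.

Consider a second law on $(X_u,X_{<u},X_w)$, in which $(X_{<u},X_w)$ keeps its distribution and $X_u$ is drawn from $k_u$. Under this law, the same function $(\varphi(X_u)-c)^2$ has conditional mean at least $\beta(c^2+(1-c)^2)\ge\beta/2$.

As $|\varphi-c|\le1$, the Euclidean triangle inequality shows that its root mean squares under the two laws differ by at most their distance $h$. Therefore $h\ge\sqrt{\beta/2}-\sqrt{\beta/8}=\sqrt{\beta/8}$. Evaluating the KL divergence between the two laws gives

$$\kappa_u+I(X_u;X_w\mid X_{<u})\ge\beta/8.\tag{10}$$

Let $J=\{v:\kappa_v\ge\beta/8\}$, so that $|J|\le8K/\beta$. The information in (10) vanishes if $w$ precedes $u$. Since ties are symmetric, the later member of every tied pair lies in $J$. Each tied attribute outside $J$ thus has a later partner in $J$, and

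$$\frac\beta8|U_{\beta/2}(P)|\le K+\sum_{w\in J}\sum_{u<w}I(X_u;X_w\mid X_{<u})\le K+|J|\log r\le\Big(1+\frac{8b}\beta\Big)K.$$

The claim follows. □

### 3.2 LEARNING AT THE OPTIMAL COST PER CHANGE

We first analyse a single transition and omit the index $t$. Fix arbitrary kernels $k_e\ge\beta$ and a point $y\in\mathcal P$. Let $\ell(x)$ be the vector of log-probabilities for the outcome $x$, and let $Q_A$ be the distribution defined by a selection $A$. If $A$ is random with $\mathbb E\chi_A=y$, then for any distribution $P$ the expected error is

$$R=\mathbb E_A\,\mathrm{KL}(P\|Q_A)=\mathbb E_P\big[\log P(\boldsymbol X)-\langle\ell(\boldsymbol X),y\rangle\big]\ge0.$$

The advantage obtainable by moving after the outcome is seen is

$$\psi(x)=\max_{z\in\mathcal P}\big\{\langle\ell(x),z-y\rangle-L\Phi(z,y)\big\}.$$

**Lemma 3.** *Let $C_0=14000$. For every $P$, every $0<\gamma\le1$ and every $L\ge3b$,*

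$$\mathbb E_P\,\psi\le\frac{C_0b^2}L\Big(\frac R\gamma+b\,|U_\gamma(P)|+\frac1T\Big).$$

*Proof.* Write $U=U_\gamma(P)$ and $G(s)=e^s-1-s$. Call a pair *free* if it is contained in $V\setminus U$.

*Step 1: two elementary bounds.* Suppose that $\langle g-\ell(x),\cdot\rangle$ is constant on $\mathcal P$. We may replace $\ell(x)$ by $g$ in the definition of $\psi(x)$. Maximizing separately over each $z_i>-\delta$ then gives

$$\psi(x)\le\sum_i(y_i+\delta)\,L\,G(g_i/L).\tag{11}$$

Next, if $\sigma$ is a signed sum of at most three numbers $s_j\ge-b$, then

$$L\,G(\sigma/L)\le\frac L3\sum_jG(3|s_j|/L)\le\frac{9b}L\sum_jG(s_j).\tag{12}$$

The first inequality uses convexity and $G(s)\le G(|s|)$. For the second, when $s\ge0$ the power series gives $G(3s/L)\le9G(s)/L^2$. When $-b\le s<0$, we have $G(3|s|/L)\le9s^2/L^2$ and $s^2\le(2+|s|)G(s)\le3b\,G(s)$.

*Step 2: local likelihood ratios.* For a candidate $e$ with tail $u$ and head $v\notin U$, put

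$$\xi_e=\log\frac{k_e(X_v\mid X_u)}{P(X_v\mid X_u,X_U)},\qquad a_e=-\mathbb E\xi_e.$$

If $e$ lies on a free pair $f$, let $\bar k_e=\mathbb E\,k_e(\cdot\mid X_u)$ and put

$$\eta_e=\log\frac{\bar k_e(X_v)}{P(X_v\mid X_u,X_U)},\qquad\zeta_e=\log\frac{\bar k_e(X_v)}{P(X_v\mid X_U)},\qquad c_e=-\mathbb E\eta_e.$$

The difference

$$j_f=\zeta_e-\eta_e=\log\frac{P(X_u,X_v\mid X_U)}{P(X_u\mid X_U)\,P(X_v\mid X_U)}$$

is the same for all candidates on $f$, in either direction, and has nonnegative mean. Each of $\xi_e,\eta_e,\zeta_e$ is at least $-b$, and its exponential has mean at most $1$. Consequently

$$\mathbb EG(\xi_e)\le a_e\le b,\qquad\mathbb EG(\eta_e)\le c_e\le b,\qquad\mathbb EG(\zeta_e)\le c_e.\tag{13}$$

To bound $c_e$, pass through the following five distributions for $X_v$:

$$P(\cdot\mid X_u,X_U),\quad k_e(\cdot\mid X_u),\quad P(\cdot\mid X_u),\quad P_v,\quad\bar k_e.$$

By $h^2\le\mathrm{KL}$ and convexity, the means of $h^2$ between consecutive terms are at most $a_e$, $a_e$, $d_f$ and $a_e$. The triangle inequality and (1) give

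$$c_e\le12b\,(3a_e+d_f).\tag{14}$$

*Step 3: choice of $g$.* For an outcome in the support of $P$, modify $\ell$ as follows. For each $v\notin U$, subtract $\log P(X_v\mid X_U)$ from all candidates with head $v$. For each free pair with $y_f\le1/2$, subtract $j_f$ from coordinate $f$ and from all candidates on $f$. By (6), the resulting vector $g$ is admissible in (11). Its entries are:

| Coordinate | Value of $g$ |
|---|---|
| candidate with head in $U$ | $\ell_e$ |
| candidate on a free pair with $y_f>1/2$ | $\xi_e+\zeta_e-\eta_e$ |
| any other candidate | $\xi_e$ |
| free pair with $y_f\le1/2$ | $\eta_e-\zeta_e$, for any $e$ on $f$ |
| any other pair | $0$ |

Apply (12) and (13) to each entry, and leave aside the common factor $9b/L$. The weights $\delta$ contribute at most $3bM\delta=3b/T$. With the weights $y$, the heads in $U$ contribute at most $b|U|$, since $G(\ell_e)\le b$.

The terms $\eta,\zeta$ of a free pair $f$ contribute at most $2\sum_{e\text{ on }f}y_ec_e$ if $y_f>1/2$, and at most $2y_f\min_{e\text{ on }f}c_e$ otherwise. By (6), in either case this is at most $4y_f\sum_{e\text{ on }f}y_ec_e$. Using (14), we obtain

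$$\frac L{9b}\,\mathbb E\psi\le b|U|+145b\sum_{e:\text{ head}\notin U}y_ea_e+48b\sum_{f\text{ free}}y_f(1-y_f)d_f+\frac{3b}T.\tag{15}$$

*Step 4: the two sums.* For a selection $A$, the chain rule gives $\sum_{v\notin U}H(X_v\mid X_{pa(v)},X_U)\ge H(\boldsymbol X\mid X_U)$. Since $\ell_e\le0$,

$$\sum_{e\in A:\text{ head}\notin U}a_e\le-\mathbb E\log Q_A(\boldsymbol X)-H(\boldsymbol X\mid X_U)=\mathrm{KL}(P\|Q_A)+H(X_U).$$

Averaging over $A$ bounds the first sum in (15) by $R+b|U|$.

Now draw $A$ and $A'$ independently, each with mean $y$. A pair $f$ is an edge of $A$ and not of $A'$ with probability $(1-y_f)y_f$. By Lemma 1, the second sum is at most $28R/\gamma$.

The right side of (15) is therefore at most $1489b\,(R/\gamma+b|U|+1/T)$, and $9\cdot1489<C_0$. □

Define

$$\Gamma(S)=(n+S)\big(4L\log(1+MT)+r^{p+2}\log(T+1)\big)+2.$$

**Theorem 1.** *Let $0<\varepsilon\le1$, and run Algorithm 1 with $L=146\,C_0b^4/(\varepsilon\beta^2)$.*

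*(a) The function $\Lambda$ is a description length. For every dataset $D$ and every $\beta$-positive non-stationary tDBN $\boldsymbol B$,*

$$\Lambda(D)\le-\log P_{\boldsymbol B}(D)+\Gamma(S(\boldsymbol B)).\tag{16}$$

*(b) Let $Q_t$ be the prediction of $\hat B_t$. For every law $\mathbb P$ of the data and every such $\boldsymbol B$,*

$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}(P_t\|Q_t)\le(1+\varepsilon)\big(\mathrm{KL}(\mathbb P\|P_{\boldsymbol B})+\Gamma(S(\boldsymbol B))\big).$$

*For fixed $p,r,\beta$ and $\varepsilon$, we have $\Gamma(S)=\mathcal O((n+S)\log(nT))$.*

*Proof.* Averaging Lemma 2 over the networks $Q_A$ gives $|U_{\beta/2}(P)|\le72b\beta^{-2}R$. With $\gamma=\beta/2$, it follows that $R/\gamma+b|U_\gamma(P)|\le73b^2\beta^{-2}R$. Lemma 3 now shows that, at every step and for every $P$,

$$\mathbb E_P\,\psi\le\frac\varepsilon2\Big(R+\frac1T\Big).\tag{17}$$

*Kraft's inequality.* Fix the slices before $t$. By the definition of $\psi$,

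$$\lambda_t\ge-\langle\ell_t,y_t\rangle-\psi(\boldsymbol x[t])+1/T.\tag{18}$$

Let $Z=\sum_x\exp(\langle\ell(x),y_t\rangle+\psi(x))$, and let $P(x)$ be the corresponding summand divided by $Z$. For this $P$, we have $\log Z=\mathbb E_P\psi-R$, which is at most $1/T$ by (17). Hence $\sum_{\boldsymbol x[t]}e^{-\lambda_t}\le1$. Summing successively over $\boldsymbol x[T],\dots,\boldsymbol x[1]$ gives Kraft's inequality.

*Comparison with $\boldsymbol B$.* Represent each mechanism of $B_t$ by the candidate with the same parents that starts at the latest change of that mechanism, or at time $1$ if there has been none. Let $z_t$ be the vector of this selection, and put $z_0=y_1$. Writing $S=S(\boldsymbol B)$, we have $\sum_t\|z_t-z_{t-1}\|_1\le4(n+S)$.

Direct expansion gives the identity

$$\langle\nabla\Psi_t(y_{t+1}),z-y_{t+1}\rangle=\Psi_t(z)-\Psi_t(y_{t+1})+L\Phi(z,y_{t+1}).$$

Thus (7), with $z=z_t$, implies

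$$\lambda_t\le-\langle\ell_t,z_t\rangle+L\big[\Phi(z_t,y_t)-\Phi(z_t,y_{t+1})\big]+2/T.$$

Since $\Phi\ge0$ and $\Phi(z_0,y_1)=0$, the brackets sum to at most $\sum_t[\Phi(z_t,y_t)-\Phi(z_{t-1},y_t)]$. On $\mathcal P$, the partial derivatives of $\Phi$ in its first argument have absolute value at most $\log(1+1/\delta)$. The sum is therefore at most $4(n+S)\log(1+MT)$. Applying (5) to each of the $n+S$ periods on which a mechanism is constant proves (16).

*Risk.* Let $R_t$ be the value of $R$ for $P_t$ and $y_t$, so that the risk is $\sum_t\mathbb ER_t$. Combine (16) with (18), add $\log\mathbb P(D)=\sum_t\log P_t(\boldsymbol x[t])$ to both sides, and take expectations. Using (17) conditionally on the past gives

$$\Big(1-\frac\varepsilon2\Big)\sum_t\mathbb ER_t\le\mathrm{KL}(\mathbb P\|P_{\boldsymbol B})+\Gamma(S).$$

Finally, $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. □

The algorithm is not given $S$, and the theorem holds for all $\boldsymbol B$ simultaneously. In part (b), the process need not be Markov, mixing or tree-structured.

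### 3.3 COMPLEXITY ANALYSIS

Arithmetic operations and logarithms are counted at unit cost.

**Theorem 2.** *Algorithm 1 runs in time polynomial in $n^{p+1}$, $r^{p+1}$, $T$, $b$ and $L$.*

*Proof.* Each table entry is a ratio of prior moments $\mathbb E\prod_a\theta_a^{N_a}$ of total degree at most $T$. Substitute $\theta_a=\beta+(1-r\beta)\pi_a$, with $\pi$ uniform on the simplex, and use

$$\mathbb E\prod_a\pi_a^{m_a}=\frac{(r-1)!\,\prod_am_a!}{(r-1+\sum_am_a)!}.$$

Grouping the terms by $\sum_am_a$ reduces each moment to a product of $r$ univariate polynomials of degree at most $T$.

A linear function $\langle c,\cdot\rangle$ is maximized over $\mathcal P$ as in Monteiro et al. (2015). Give a candidate on $f$ the weight $c_e-c_f$, and a candidate with tail $0$ the weight $c_e$. Keep the best candidate for each arc, and find a maximum arborescence (Edmonds, 1967).

Step 4 then uses the method of Frank and Wolfe (1956). Start at $y=y_t$ and find a vertex $z$ maximizing $\langle\nabla\Psi_t(y),z-y\rangle$. If this value is at most $1/T$, stop. Otherwise move to $y+(z-y)/(KT)$, where $K=4nLMT$.

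The Hessian of $\Psi_t$ has norm at most $LMT$, and $\|z-y\|_2^2\le4n$. Each move therefore increases $\Psi_t$ by at least $1/(2KT^2)$. Since $\Psi_t(y_t)\ge-nb$ and $\Psi_t\le0$, there are at most $2nbKT^2$ moves.

Every move introduces at most one vertex. Hence $y_t$ is available as an explicit convex combination of polynomially many selections, from which step 3 samples. □

### 3.4 EXTENSIONS TO EDGE RECOVERY AND VANISHING PROBABILITIES

When the model is correct, the risk also controls the intra-slice structure. Let $d_{t,f}$ be the strength of $f$ under $P_t$.

**Corollary 1.** *Suppose that the data are generated by a $\beta$-positive tDBN $\boldsymbol B$ with $S$ local changes. Let $F_t$ be the set of pairs in $V$ joined by an intra-slice edge in $B_t$ but not in $\hat B_t$. With $L$ as in Theorem 1,*

$$\mathbb E\sum_t\sum_{f\in F_t}d_{t,f}\le\frac{48(1+\varepsilon)}\beta\,\Gamma(S).$$

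*Proof.* Lemma 2 with $Q=P_t$ shows that $U_{\beta/2}(P_t)$ is empty. Apply Lemma 1 with the true tree as $A$, so that $\Delta(A)=0$, and the output tree as $A'$. Then use Theorem 1(b). □

Thus edges of strength at least $d$ are missed $\mathcal O((n+S)\log(nT)/d)$ times in expectation over the entire series.

Positivity can also be replaced by a condition on the data. This permits rare states and deterministic dependence on the past.

**Corollary 2.** *Suppose that $U_\gamma(P_t)$ is almost surely empty for every $t$. Run Algorithm 1 with $\beta=1/(2rnT)$ and $L=2C_0b^2/(\varepsilon\gamma)$. For every non-stationary tDBN $\boldsymbol B$, the risk is at most*

$$(1+\varepsilon)\big(\mathrm{KL}(\mathbb P\|P_{\boldsymbol B})+\Gamma(S(\boldsymbol B))+1\big).$$

*For fixed $p$ and $r$, here $\Gamma(S)=\mathcal O\big((n+S)\log^3(nT)/(\varepsilon\gamma)\big)$.*

*Proof.* Lemma 3 gives (17) for each $P_t$, and the proof of (16) does not depend on the value of $L$. The proof of Theorem 1(b) therefore applies. Replacing each entry $\theta$ of $\boldsymbol B$ by $(1-r\beta)\theta+\beta$ makes it $\beta$-positive without adding changes. This lowers the log-likelihood by at most $-nT\log(1-1/(2nT))\le1$. □

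The arguments use the past only to fix the kernels before the next slice is read. For $N$ individuals with given initial slices, list the $NT$ transitions in time order and replace $T$ by $NT$. For Markov order $m$, let $W$ range over the $m$ preceding slices, which replaces $(n+1)^p$ by $(mn+1)^p$ in the count of parent sets.

## 4 LOWER BOUNDS

### 4.1 STATISTICAL OPTIMALITY

The following bound holds for all methods, efficient or not. It uses the standard redundancy–capacity argument; compare Merhav (1993) for a single piecewise stationary source.

**Theorem 3.** *For each $0<\alpha<1$ there is $c>0$ such that the following holds whenever $nT$ is sufficiently large and $n+S\le(nT)^{1-\alpha}$. For every description length $\Lambda$, there are a dataset $D$ and a $\beta$-positive $\boldsymbol B$ with at most $S$ changes such that*

$$\Lambda(D)+\log P_{\boldsymbol B}(D)\ge c(n+S)\log(nT).$$

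*Every learner has risk at least $c(n+S)\log(nT)$ under some such $P_{\boldsymbol B}$.*

*Proof.* Put $N=nT$, so that $T\ge N^\alpha$. We use networks without edges. Each attribute takes its first state with a probability $q\in[1/4,1/2]$, and its other states with equal probabilities. These networks are $\beta$-positive.

If $S\le n$, give each attribute a constant $q$ from a grid of spacing $T^{-1/3}$. This family has at least $(T^{1/3}/4)^n$ members. By Hoeffding's inequality, rounding the empirical frequencies identifies the member except with probability at most $2n\exp(-T^{1/3}/2)$.

If $S>n$, divide each attribute's series into $\lfloor T/m\rfloor$ blocks of length $m=\lceil64\log N\rceil$ and a remainder. Set $q=1/2$ on $\lfloor S/2\rfloor$ of the $n\lfloor T/m\rfloor$ blocks, and $q=1/4$ elsewhere. This family has at least $(N^\alpha/m)^{\lfloor S/2\rfloor}$ members, each with at most $S$ changes. Thresholding the block frequencies at $3/8$ identifies the member except with probability at most $1/N$.

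In either case, draw $\boldsymbol B$ uniformly from the family. Fano's inequality gives $I(\boldsymbol B;D)\ge c(n+S)\log N$. For any sub-probability $Q$ on datasets, the mean of $\log(P_{\boldsymbol B}(D)/Q(D))$ is at least $I(\boldsymbol B;D)$. The first claim follows with $Q=e^{-\Lambda}$. The second follows with $Q=\prod_tQ_t$, after conditioning on the learner's random choices and then averaging over them. □

### 4.2 HARDNESS OF EXACT OPTIMIZATION

The algorithm of Monteiro et al. (2015) is exact for every decomposable score. That guarantee cannot be retained once changes are penalized, unless P = NP. The reduction below is in the spirit of the covering reduction of Gupta et al. (2014).

**Theorem 4.** *Given local scores for each transition and a penalty for each change of parent, finding a sequence of tDBN structures with maximum penalized score is NP-hard, even for $p=0$.*

*Proof.* Take a graph with $m$ vertices and $T$ edges. Create attributes $v$ and $v'$ for each vertex, and set the penalty to $\lambda=mT+1$.

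At every time, $v$ scores $0$ with parent $v'$ and $-1$ with no parent. If the $t$-th edge is $\{u,w\}$, then at time $t$ the attribute $u'$ scores $0$ with parent $w$, and $w'$ scores $0$ with parent $u$. The other primed attributes score $0$ with no parent. All remaining choices score $-\lambda^2$.

Let $S_0\le mT$ be the number of changes in the zero-score choices of the primed attributes. Making these choices and leaving every unprimed attribute without a parent is feasible, with value $-mT-\lambda S_0>-\lambda^2$. An optimal sequence therefore uses no choice of score $-\lambda^2$. Since $\lambda>mT$, it never changes the parent of an unprimed attribute.

Let $Z$ be the set of unprimed attributes without a parent. The only possible cycle at time $t$ is $u\to w'\to w\to u'\to u$, and it occurs exactly when $u,w\notin Z$. So the sequence is feasible exactly when $Z$ is a vertex cover, and its value is $-T|Z|-\lambda S_0$. An optimal sequence thus gives a minimum vertex cover. □

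## 5 CONCLUSION

For positive tree-augmented networks, a polynomial-time learner attains the optimal rate $(n+S)\log(nT)$ without knowing when or where the network changes. Theorem 3 shows that this rate is needed even for networks with no edges, so the intra-slice acyclicity constraint costs only a constant factor.

The result has limits. The constants and the degree of the running time are large, and no experiments are reported. The description length can be evaluated efficiently, but we do not provide an efficient decoder. The sampled networks may also change more often than the sequence they compete with.

The main open question is whether a polylogarithmic cost per change can be achieved in polynomial time when neither positivity nor the condition of Corollary 2 holds, as happens when attributes in the same slice are exact copies of one another.

## References

A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. In *Proc. STOC*, 2021.

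A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3), 1998.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48(2), 2020.

N. Buchbinder, S. Chen, J. Naor, and O. Shamir. Unified algorithms for online learning and competitive analysis. In *Proc. COLT*, 2012.

C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. In *Proc. STOC*, 2021.

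J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards B*, 71(4), 1967.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

A. Gupta, K. Talwar, and U. Wieder. Changing bases: multistage optimization for matroids and matchings. In *Proc. ICALP*, 2014.

A. György, T. Linder, and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58(11), 2012.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 2001.

W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proc. COLT*, 2010.

W. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *Proc. NIPS*, 2016.

B. Le Bars, P. Humbert, A. Kalogeratos, and N. Vayatis. Learning the piece-wise constant graph structure of a varying Ising model. In *Proc. ICML*, 2020.

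S. Lèbre, J. Becq, F. Devaux, M. Stumpf, and G. Lelandais. Statistical inference of the time-varying structure of gene-regulation networks. *BMC Systems Biology*, 4, 2010.

N. Merhav. On the minimum description length principle for sources with piecewise constant parameters. *IEEE Transactions on Information Theory*, 39(6), 1993.

J. L. Monteiro, S. Vinga, and A. M. Carvalho. Polynomial-time algorithm for learning optimal tree-augmented dynamic Bayesian networks. In *Proc. UAI*, 2015.

M. Reid, R. Frongillo, R. Williamson, and N. Mehta. Generalized mixability via entropic duality. In *Proc. COLT*, 2015.

A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10, 1959.

J. W. Robinson and A. J. Hartemink. Learning non-stationary dynamic Bayesian networks. *Journal of Machine Learning Research*, 11, 2010.

L. Schwaller and S. Robin. Exact Bayesian inference for off-line change-point detection in tree-structured graphical models. *Statistics and Computing*, 27, 2017.
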